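\documentclass{elsarticle}
\usepackage{amsmath,amssymb}

\def\Rset{\mathbb R}
\def\Sset{\mathbb S}
\def\eps{\varepsilon}
\def\transpose#1{{}^t{#1}}
\def\norm#1{\|#1\|}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sgn}}
\def\im{\operatorname{Im}}
\def\E{\mathbb E}
\def\HH{{\mathcal H}}
\newcommand{\midc}{\;;\;}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{VC dimension of ellipsoids with a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how many points $d$-dimensional ellipsoids can shatter if every cut
must survive dilation of the ellipsoid by $1\pm\eps$. The number is always
less than $(d+1)/\eps^2$, and it is $(1+o(1))\,d/\eps^2$ whenever
$\eps^2d\to\infty$. The full \textsc{vc} dimension $(d^2+3d)/2$ persists up
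to a margin of order $1/d$ and no further. For $N$-component Gaussian
mixture models with a margin, we bound the dimension by
$O(Nd\,\eps^{-2}\log(2N/\eps))$, which is tight up to the logarithm when
$\eps^2d\ge1$.
\end{abstract}
\begin{keyword} VC dimension; ellipsoid; margin; sample compression;
Gaussian mixture model\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A \emph{gauge} on $\Rset^d$ is a function
$\rho(x)=(\transpose{(x-\mu)}A(x-\mu))^{1/2}$ with $\mu\in\Rset^d$ and $A$
positive definite, and $\{\rho<1\}$ is its \emph{ellipsoid}. Let $0<\eps<1$
and let $X\subset\Rset^d$ be finite. The ellipsoid \emph{$\eps$-cuts}
$Y\subseteq X$ out of $X$ if
\[
\rho<1-\eps\ \text{ on }Y,\qquad \rho>1+\eps\ \text{ on }X\setminus Y .
\]
We call $X$ \emph{$\eps$-shattered} if each of its subsets is $\eps$-cut by
some ellipsoid, and write $V(d,\eps)$ for the largest size of such an $X$.
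The definition is affinely invariant. It bounds neither the points nor the
eccentricity of the ellipsoids.

Akama and Irie~\cite{AI} proved that, without a margin, ellipsoids have
\textsc{vc} dimension $B:=(d^2+3d)/2$. Their shattered set lies on a sphere
and is cut by small perturbations of that sphere. It is therefore natural to
ask how much of this dimension remains when the cuts have to be stable. The
margin above is the one that Bressan et al.~\cite{BCLP} assume for
ellipsoidal clusters, and $V(d,\eps)$ governs the sample complexity of
learning under this assumption~\cite{AHHM}. The sampling step of \cite{BCLP}
uses the bound $B$, and we know of no earlier determination of $V(d,\eps)$.

Section~\ref{sec:ellipsoids} gives the answer.

\begin{theorem}\label{main}
For all $d\ge1$ and $0<\eps<1$ we have $V(d,\eps)<(d+1)/\eps^2$. Moreover,
\[
V(d,\eps)=(1+o(1))\,\frac{d}{\eps^2}\qquad\text{as }\eps^2d\to\infty .
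\]
\end{theorem}

Since $V(d,\eps)$ is nonincreasing in $\eps$ and at most $B$, it follows that
$V(d,\eps)$ is always within absolute constant factors of
$\min\{d/\eps^2,d^2\}$. The proof also gives a sample compression scheme in
the sense of \cite{FW}: if $Y$ is $\eps$-cut out of $X$, then fewer than
$(d+1)/\eps^2$ labelled points of $X$ determine $Y$ by an explicit rule
(Corollary~\ref{cor:compress}).

The classical margin bound for halfspaces~\cite{Vap} requires bounded data.
Its closest analogue for quadratic forms is due to Cheng, Hsieh and
Yeh~\cite{CHY}. They bound the fat-shattering dimension of the forms
$0\preceq A\preceq I$ on unit vectors by $O(d/\eps^2)$. Theorem~\ref{main}
needs no normalization and identifies the constant. In terms of the ratio
$\lambda=(1+\eps)/(1-\eps)$, that constant is $((\lambda+1)/(\lambda-1))^2$,
which also appears in the sparsifiers of Batson, Spielman and
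Srivastava~\cite{BSS}. Indeed, the upper bound can be derived from the subset
selection theorem of Xie and Xu~\cite[Corollary~1.4]{XX}, which rests on
interlacing polynomials. We prove it directly by maximizing a determinant.
The harder half of Theorem~\ref{main} is the lower bound. It is related to
fitting an ellipsoid through random points, whose threshold was found
recently~\cite{CPTX,KS,MW}. There the values of the gauge at the $n$ points
are prescribed once, whereas our points must admit all $2^n$ patterns.

In Section~\ref{sec:full} we describe all $\eps$-shattered sets of the full
size $B$ by means of interpolation on the sphere, and deduce the following.

\begin{theorem}\label{thm:full}
For $d\ge2$, let $\eps_d=\sup\{\eps\midc V(d,\eps)=B\}$. Then
$1/6\le d\,\eps_d\le\sqrt{\pi e/8}+o(1)$.
\end{theorem}

Section~\ref{sec:gmm} treats $N$-component $d$-dimensional Gaussian mixture
models (\textsc{gmm}s). A superlevel set of such a density has the form
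$\{F>1\}$, where $F=\sum_{i=1}^Nw_i\exp(-\rho_i^2)$ with $w_i\ge0$ and gauges
$\rho_i$. Multiplying the height and the width of every component by $r$
gives
\[
F^{[r]}=r\sum_{i=1}^Nw_i\exp(-\rho_i^2/r^2).
\]
We say that $F$ \emph{$\eps$-cuts} $Y$ out of $X$ if $F^{[1-\eps]}>1$ on $Y$
and $F^{[1+\eps]}<1$ on $X\setminus Y$. Let $V_N(d,\eps)$ be the resulting
dimension. Without a margin there is a wide gap between the lower bound $NB$
of \cite{AI} and the upper bound $O(N^4d^4)$ given by the method of
\cite{KM} (see \cite{FKW}). With a margin, the construction of \cite{AI} is
optimal up to a logarithm as soon as $\eps^2d\ge1$.

\begin{theorem}\label{thm:gmm}
There is an absolute constant $C$ such that, for all $N$, $d$ and $\eps$,
\[
N\,V(d,\eps)\le V_N(d,\eps)\le C\,\frac{Nd}{\eps^2}\log\frac{2N}{\eps}.
\]
\end{theorem}

\section{VC dimension of ellipsoids with a margin}\label{sec:ellipsoids}

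We write $M[v]=\transpose{v}Mv$ and $P_v=v\,\transpose{v}$, and
$\hat x=(x,1)\in\Rset^{d+1}$ for $x\in\Rset^d$. The Euclidean and operator
norms are denoted by $\norm{\cdot}$, and the Frobenius norm by
$\norm{\cdot}_F$.

Given $v_1,\ldots,v_n\in\Rset^D$, call $\sigma\in\{-1,0,1\}^n$
\emph{$\eps$-realizable} if some $Q\succeq0$ satisfies $Q[v_j]<(1-\eps)^2$
whenever $\sigma_j=1$, and $Q[v_j]>(1+\eps)^2$ whenever $\sigma_j=-1$. The
inequalities are strict, so $Q$ may be taken positive definite.

Let $X=\{x_1,\ldots,x_n\}$, and let $\sigma$ be $1$ on $Y$ and $-1$ off $Y$.
Then $Y$ is $\eps$-cut out of $X$ if and only if $\sigma$ is
$\eps$-realizable for the vectors $\hat x_j$. Indeed, $\rho(x)^2$ is a
positive semidefinite form in $\hat x$. Conversely, for $Q\succ0$ we have
$Q[\hat x]=\rho_0(x)^2+c$ with a gauge $\rho_0$ and $c>0$. If
$Y\ne\emptyset$, then $c<1$, and $\rho=\rho_0/\sqrt{1-c}$ works because
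$\rho^2-1=(Q[\hat x]-1)/(1-c)$. The empty set is cut by a distant ellipsoid.

\begin{lemma}\label{lem:dual}
All $\sigma\in\{\pm1\}^n$ are $\eps$-realizable if and only if every nonzero
$s\in\Rset^n$ with $\sum_js_jP_{v_j}\succeq0$ satisfies
\begin{align}
\sum_js_j(1-\eps\sgn s_j)^2=(1+\eps^2)\sum_js_j-2\eps\sum_j|s_j|>0.
\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
If $Q$ realizes $\sgn s$, then
$0\le\sum s_jQ[v_j]<\sum s_j(1-\eps\sgn s_j)^2$. If $\sigma$ is not
realizable, the convex cone $\{(Q[v_j])_j\midc Q\succeq0\}$ misses the open
orthant $\{y\midc\sigma_j(y_j-(1-\eps\sigma_j)^2)<0\text{ for all }j\}$.
So some linear functional $s\ne0$ is nonnegative on the cone and nonpositive
on the orthant. This gives $\sum s_jP_{v_j}\succeq0$, $\sigma_js_j\ge0$ and
$\sum s_j(1-\eps\sigma_j)^2\le0$. \qed
\end{proof}

We begin with the lower bound. In Lemmas~\ref{lem:one}--\ref{lem:lower} we
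fix $0<\eta<1/3$ and consider a sequence of pairs $(d,n)$ with
\[
n\ge d,\qquad \beta:=\sqrt n/d\to0 .
\]
The assertions hold far enough along the sequence. Positive constants $c,C$
and those implied by $O(\cdot)$ depend only on $\eta$. Let $x_1,\ldots,x_n$
be independent and uniform on $\Sset^{d-1}$. For a fixed complex symmetric
matrix $M$ and a fixed $w\in\Rset^n$, the fourth moments of the uniform
distribution give
\begin{align}
\E\Bigl|M[x_j]-\frac{\tr M}d\Bigr|^2\le\frac{2\norm M^2}{d},\qquad
\E\Bigl\|\sum_jw_j\Bigl(P_{x_j}-\frac Id\Bigr)\Bigr\|_F^2\le\norm w^2 .
\label{eq:var}
\end{align}
Put
$\HH=\{h\in\Rset^n\midc\norm h_\infty\le1-\eta,\ \norm h\le(1-\eta)\sqrt d\}$.
We first fit the values $1+h_j$ approximately for one $h\in\HH$, then do so
for all $h$ at once, and finally remove the errors. The first step uses the
resolvent method for sample covariance matrices~\cite{SB}.

\begin{lemma}\label{lem:one}
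For each $h\in\HH$, with probability at least $1/2$ there is $A\succeq0$ with
$\norm A\le C$ and $\sum_j(A[x_j]-(1+h_j)^2)^2\le Cn/d$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{i\theta}$, where $0<\theta<\pi/2$ and $4\sin^2\theta=\eta$. For
$r\ge1/2$, the function $t(r)=\sqrt{r^2-\sin^2\theta}-\cos\theta$ satisfies
$|1+t(r)\zeta|=r$, $t(1)=0$ and $0<t'(r)\le(1-\eta)^{-1/2}$. Set
\[
t_j=t\Bigl(\frac1{1+h_j}\Bigr),\qquad a_j=\frac1{1+t_j\zeta},\qquad
z=-\frac1\zeta+\frac1d\sum_jt_ja_j .
\]
Then $|a_j|=1+h_j$ and $|t_ja_j|\le(1-\eta)^{-1/2}|h_j|$. Hence
\begin{align}
|t_j|\le C,\qquad\sum_jt_j^2\le Cd,\qquad
\frac1d\sum_jt_j^2|a_j|^2\le1-\eta,\label{eq:t}
\end{align}
and $\im z=(1-d^{-1}\sum t_j^2|a_j|^2)\sin\theta\ge c$.

Let $H=\sum t_jP_{x_j}$, $G=(H-z)^{-1}$ and $G_j=(H-t_jP_{x_j}-z)^{-1}$.
These resolvents have norm at most $C$. We have $\im G=(\im z)G^*G$, and
likewise for $G_j$. Put $m=\tr G/d$ and $\xi_j=G_j[x_j]$. From
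$(H-z)G_jx_j=(1+t_j\xi_j)x_j$ we get
\[
Gx_j=b_jG_jx_j,\qquad b_j:=\frac1{1+t_j\xi_j}=1-t_jG[x_j],\qquad|b_j|\le C.
\]
Our matrix is the real positive definite matrix $A=\im G/\im m$. It satisfies
\begin{align}
A[x_j]=|b_j|^2\,\im\xi_j/\im m .\label{eq:A}
\end{align}

As $G-G_j$ has rank at most one, $|\tr G-\tr G_j|\le C$. Also $G_j$ is
independent of $x_j$. By \eqref{eq:var} and Markov's inequality, with
probability at least $1/2$ we have both
\begin{align}
\sum_j|\xi_j-m|^2\le\frac{Cn}d,\qquad
\Bigl\|H-\frac1d\sum_jt_jI\Bigr\|_F^2\le Cd .\label{eq:event}
\end{align}
Assume this. Since $|z-d^{-1}\sum t_j|\le1+d^{-1}\sum t_j^2|a_j|\le C$, we
have $\norm{H-z}_F^2\le Cd$. From $d\le\norm G_F\norm{H-z}_F$ we obtain
$\im m=(\im z)\norm G_F^2/d\ge c$. In particular $\norm A\le C$ and
$c\le|m|\le C$.

By the Cauchy--Schwarz inequality, $d^{-1}\sum|t_j||\xi_j-m|\le C\beta$.
Taking the trace of $G(H-z)=I$ gives $1+zm=d^{-1}\sum t_jb_j\xi_j$. Thus
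\begin{align}
z=-\frac1m+\frac1d\sum_jt_jb_j+O(\beta).\label{eq:self}
\end{align}
The imaginary part of \eqref{eq:self} reads
$\im z=(|m|^{-2}-d^{-1}\sum t_j^2|b_j|^2)\im m+O(\beta)$. Since $\im z\ge c$,
it follows that $|m|^2d^{-1}\sum t_j^2|b_j|^2\le1$. Now subtract the
definition of $z$ from \eqref{eq:self}, using
$b_j-a_j=t_ja_jb_j(\zeta-\xi_j)$. We obtain
\[
(m-\zeta)\Bigl(1-\frac{m\zeta}d\sum_jt_j^2a_jb_j\Bigr)=O(\beta).
\]
By \eqref{eq:t} and Cauchy--Schwarz, the second factor has modulus at least
$1-\sqrt{1-\eta}$. So $|m-\zeta|\le C\beta$, and \eqref{eq:A} yields
\[
\bigl|A[x_j]-|a_j|^2\bigr|\le C|\xi_j-m|+C\beta|t_j| .
\]
The squares sum to at most $Cn/d$, by \eqref{eq:t} and \eqref{eq:event}. \qed
\end{proof}

\begin{lemma}\label{lem:all}
Let $\Delta=\sqrt{\beta d}$. With probability tending to $1$, any $d$ of the
$x_j$ are linearly independent and the following hold.
\begin{enumerate}
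\item[(a)] For every $h\in\HH$ there is $A\succeq0$ with $\norm A\le C$ and
$\norm{(A[x_j]-(1+h_j)^2)_j}\le C\Delta$.
\item[(b)] Every real symmetric $M$ satisfies
$\norm{(M[x_j]-\tr M/d)_j}\le4\norm M_F+4\Delta\norm M$.
\item[(c)] Let $j_1,\ldots,j_l$ be distinct, with $l\le\sqrt\beta\,d$, and let
$\pi_i$ be the squared length of the projection of $x_{j_i}$ onto the span of
$x_{j_1},\ldots,x_{j_{i-1}}$. Then $\pi_1+\cdots+\pi_l\le8\sqrt\beta\,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $(\Sset^{d-1})^n$ the distance $(\sum\norm{x_j-x'_j}^2)^{1/2}$. We use
concentration on products of spheres~\cite[Chapter~2]{Led}: for $d\ge3$, the
probability of lying at distance at least $r$ from a given event of
probability at least $1/2$ is at most $2\exp(-c_0dr^2)$, where $c_0>0$ is
absolute. For $r=\Delta$ this bound is $2\exp(-c_0n/\beta)$.

Take a $\Delta$-net of $\HH$ with at most $(3/\sqrt\beta)^n$ elements, and a
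$1/2$-net of $\Sset^{n-1}$ with at most $5^n$ elements. To each $h$ in the
first net attach the event of Lemma~\ref{lem:one}. To each $w$ in the second
attach the event $\norm{\sum w_j(P_{x_j}-I/d)}_F\le2$, which has probability
at least $3/4$ by \eqref{eq:var}. Since $\beta\to0$, a union bound shows
that, with probability tending to $1$, each of these events contains a point
$(x'_j)$ within distance $\Delta$ of $(x_j)$. For such a point,
\[
\norm{(M[x_j]-M[x'_j])_j}\le2\Delta\norm M\quad\text{for all symmetric }M.
\]
This proves (a), because $n/d\le\Delta^2$ and $h\mapsto((1+h_j)^2)_j$ is
$4$-Lipschitz on $\HH$. It also shows that the vector in (b) has inner product
at most $2\norm M_F+2\Delta\norm M$ with every $w$ in the second net, which
proves (b).

For (c), fix the indices and condition on $x_{j_1},\ldots,x_{j_{i-1}}$. The
product of $\pi_i$ with an independent $\chi^2_d$ variable has the law
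$\chi^2_{i-1}$. By Jensen's inequality the conditional expectation of
$\exp(d\pi_i/4)$ is at most $2^{(i-1)/2}\le\exp(\sqrt\beta\,d)$. So the
inequality in (c) fails with probability at most
$\exp(-l\sqrt\beta\,d)\le\exp(-ld^{3/4})$. Finally,
$\sum_{l\ge1}n^l\exp(-ld^{3/4})\to0$. \qed
\end{proof}

The errors in (a) are small in mean square, but they may be large at a few
points. We remove them on the dual side, a viewpoint also taken in \cite{MW}
for ellipsoid fitting.

\begin{lemma}\label{lem:lower}
If $\eps\sqrt n\le(1-3\eta)\sqrt d$, then points with the properties in
Lemma~\ref{lem:all} are $\eps$-shattered by ellipsoids centred at the origin.
\end{lemma}

\begin{proof}
Note that $\eps\le1-3\eta$. Suppose the assertion fails. Lemma~\ref{lem:dual}
with $v_j=x_j$ gives $s\ne0$ such that $\sum s_jP_{x_j}\succeq0$ and
$\sum s_jy_j\le0$, where $y_j=(1-\eps\sgn s_j)^2$. Hence
\begin{align}
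\sum_js_j(A[x_j]-y_j)\ge0\qquad\text{for all }A\succeq0.\label{eq:contra}
\end{align}
Renumber so that $|s_1|\ge|s_2|\ge\cdots$, and put
\[
R_k^2=\sum_{j>k}s_j^2,\qquad
K^2=\sum_{k=0}^{d-1}R_k^2=\sum_j\min(j,d)\,s_j^2 .
\]
The sum of $1/k$ over $\beta d\le k\le\sqrt\beta\,d$ tends to infinity. So we
can fix $k$ in this range with $\sqrt k\,R_k=o(K)$, uniformly in $s$. Let
$T=\sum_{j\le k}|s_j|$.

Put $g_j=\min(j,d)|s_j|/K$. Then $\norm g\le\sqrt d$ and $\sum g_j|s_j|=K$.
Also $g_j\le\sqrt2$, because $K^2\ge s_j^2\min(j,d)^2/2$. Therefore
$h_j=-(\eps+\eta g_j)\sgn s_j$ defines an element of $\HH$. Since
$1+h_j\ge\eta$,
\begin{align}
\sum_{j>k}s_j\bigl((1+h_j)^2-y_j\bigr)\le-\eta^2\sum_{j>k}g_j|s_j|
\le-\eta^2(K-\sqrt2\,T).\label{eq:gain}
\end{align}
Let $A_0$ be given by (a) for this $h$. Let $q_1,\ldots,q_k$ be the
Gram--Schmidt orthonormalization of $x_1,\ldots,x_k$, and let $\Pi$ project
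onto the orthogonal complement of their span. We test \eqref{eq:contra} with
\[
A=\Pi A_0\Pi+5\sum_{i\le k,\ s_i<0}P_{q_i}.
\]

For $j\le k$ we have $\Pi x_j=0$ and $\langle x_j,q_j\rangle^2=1-\pi_j$. If
$s_j>0$, then $A[x_j]\le5\pi_j$ and $y_j\ge9\eta^2$. If $s_j<0$, then
$A[x_j]\ge5-5\pi_j$ and $y_j\le4$. By (c) and summation by parts,
\begin{align}
\sum_{j\le k}s_j(A[x_j]-y_j)\le\sum_{j\le k}|s_j|(5\pi_j-9\eta^2)
\le(40\sqrt\beta-9\eta^2)\,T.\label{eq:head}
\end{align}

The matrix $M=A-A_0$ has norm at most $C$. It has rank at most $2k$, since
$\Pi M\Pi=0$. Thus $\norm M_F\le C\sqrt k$ and $|\tr M|\le Ck$. As
$\Delta\le\sqrt k$, properties (a) and (b) give
\begin{align}
\sum_{j>k}s_j\bigl(A[x_j]-(1+h_j)^2\bigr)
\le C\sqrt k\,R_k+\frac{Ck}d\Bigl|\sum_{j>k}s_j\Bigr|.\label{eq:tail}
\end{align}
The trace of $\sum s_jP_{x_j}$ is nonnegative and \eqref{eq:dual} fails, so
\[
0\le\sum_js_j\le2\eps\sum_j|s_j|\le2T+2\sqrt d\,R_k .
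\]
Hence $|\sum_{j>k}s_j|\le3T+2\sqrt d\,R_k$, and the right-hand side of
\eqref{eq:tail} is $o(K+T)$. Adding \eqref{eq:gain}, \eqref{eq:head} and
\eqref{eq:tail}, we find that the sum in \eqref{eq:contra} is at most
$-\eta^2(K+T)+o(K+T)<0$. This is a contradiction. \qed
\end{proof}

We turn to the upper bound, where $\eps$ and $n$ are again arbitrary. Let
$v_1,\ldots,v_n$ span $\Rset^D$, $D\ge1$. For $\sigma\in\{-1,0,1\}^n$ put
\[
r_j=1-\eps\sigma_j,\qquad
M_\sigma=\sum_j\frac{\eps\sigma_j}{r_j}P_{v_j},\qquad
\Phi(\sigma)=\det M_\sigma\cdot\prod_jr_j .
\]
Call $\sigma$ \emph{admissible} if $M_\sigma\succ0$, and in that case put
$\tau_j=M_\sigma^{-1}[v_j]$. If $\sigma'$ differs from an admissible $\sigma$
only in the $j$-th entry, the rank-one update formula for determinants gives
\begin{align}
\frac{\Phi(\sigma')}{\Phi(\sigma)}
=1+\frac{\eps(\sigma'_j-\sigma_j)(\tau_j-r_j)}{r_j^2}.\label{eq:update}
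\end{align}
When this ratio is positive, $\sigma'$ is admissible too, since $M_{\sigma'}$
has at most one nonpositive eigenvalue. Maximizing $\Phi$ will thus control
the $\tau_j$. This is a signed variant of the maximal determinant argument of
optimal design~\cite{KW}.

\begin{lemma}\label{lem:det}
Let $\sigma$ be admissible and $\eps$-realizable, with
$\sigma_j(\tau_j-r_j)\ge0$ for all $j$. Then $\sigma$ has fewer than
$D/\eps^2$ nonzero entries.
\end{lemma}

\begin{proof}
We have
$D=\tr(M_\sigma^{-1}M_\sigma)=\sum\eps\sigma_j\tau_j/r_j\ge\eps\sum\sigma_j$.
If $Q$ realizes $\sigma$, then
\[
0\le\tr(QM_\sigma)<\sum_j\frac{\eps\sigma_j}{r_j}\,r_j^2
=\eps\sum_j\sigma_j-\eps^2\sum_j\sigma_j^2\le D-\eps^2\sum_j\sigma_j^2 .
\]
This is the assertion. \qed
\end{proof}

\begin{corollary}\label{cor:compress}
Let $v_1,\ldots,v_n\in\Rset^D$ be any nonzero vectors, and let
$\omega\in\{\pm1\}^n$ be $\eps$-realizable. Then there is $\sigma$ with
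$\sigma_j\in\{0,\omega_j\}$ and fewer than $D/\eps^2$ nonzero entries such
that, whenever $\sigma_j=0$,
\[
\omega_j=1\iff P_{v_j}\preceq M_\sigma .
\]
\end{corollary}

\begin{proof}
Let $W$ be the span of the $v_j$ with $\omega_j=1$. Put $\sigma_j=0$ when
$v_j\notin W$. For these $j$ both sides are false, as $M_\sigma$ will vanish
on $W^\perp$. If $W=\{0\}$ we are done. Otherwise we discard these $j$ and
work in $W$.

Some $\sigma$ with $\sigma_j\in\{0,\omega_j\}$ is admissible, namely
$\sigma_j=\max(\omega_j,0)$. Among all such admissible $\sigma$, choose a
maximizer of $\Phi$ with as many nonzero entries as possible. Replacing a
nonzero entry by $0$ in \eqref{eq:update} shows that Lemma~\ref{lem:det}
applies. Replacing a zero entry by $\omega_j$ must give a ratio less than
$1$, so $\omega_j(\tau_j-1)<0$. It remains to note that
$P_{v_j}\preceq M_\sigma$ is equivalent to $\tau_j\le1$. \qed
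\end{proof}

We can now prove Theorem~\ref{main}. Let $x_1,\ldots,x_n$ be
$\eps$-shattered, and work in the span of the vectors $v_j=\hat x_j$, which
has dimension $D\le d+1$. The vector $(1,\ldots,1)$ is admissible, so we may
maximize $\Phi$ over the admissible $\sigma\in\{\pm1\}^n$. By
\eqref{eq:update}, a maximizer satisfies the hypothesis of
Lemma~\ref{lem:det}. Hence $n<(d+1)/\eps^2$.

Next let $\eps^2d\to\infty$, fix $\eta$, and put
$n=\lfloor(1-3\eta)^2d/\eps^2\rfloor=o(d^2)$. If $n\le d$, diagonal matrices
$\eps$-shatter $n$ vectors of the standard basis. If $n>d$,
Lemma~\ref{lem:lower} applies. So $V(d,\eps)\ge n$ eventually, and $\eta$ is
arbitrary. \qed

\section{The margin of the largest shattered sets}\label{sec:full}

Let $d\ge2$. The polynomials of degree at most $2$, restricted to
$\Sset^{d-1}$, form a space of dimension $B$. Points
$x_1,\ldots,x_B\in\Sset^{d-1}$ form an \emph{interpolation set} if this space
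has a basis $L_1,\ldots,L_B$ with $L_i(x_j)=\delta_{ij}$. Their
\emph{Lebesgue constant} is $\Lambda=\max_{u\in\Sset^{d-1}}\sum_j|L_j(u)|$.

\begin{lemma}\label{lem:leb}
A set of $B$ points in $\Rset^d$ is $\eps$-shattered if and only if it is
affinely equivalent to an interpolation set with
$\Lambda<(\eps+\eps^{-1})/2$.
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_B$ be $\eps$-shattered. By Lemma~\ref{lem:dual}, if $s\ne0$
and $\sum s_jP_{\hat x_j}\succeq0$, then the last diagonal entry $\sum s_j$ of
this matrix is positive. So the $P_{\hat x_j}$ are linearly independent, and
their span contains no $P_{(u,0)}$ with $u\ne0$. The symmetric matrices of
size $d+1$ form a space of dimension $B+1$, so this span is a hyperplane
$\mathcal L=\{P\midc\tr(Q_0P)=0\}$. The polynomial $Q_0[\hat x]$ has definite
quadratic part and vanishes at all $x_j$. After an affine transformation it is
a multiple of $\norm x^2-1$. By independence, the $x_j$ then form an
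interpolation set.

Now take any interpolation set, with $Q_0[\hat x]=\norm x^2-1$. For
$u\in\Sset^{d-1}$ we have $P_{\hat u}=\sum L_j(u)P_{\hat x_j}$ and
$\sum L_j(u)=1$. Every $P\succeq0$ in $\mathcal L$ is a nonnegative
combination of such matrices $P_{\hat u}$ (cf.~\cite{SZ}). Indeed, the
traceless matrix $P^{1/2}Q_0P^{1/2}$ has zero diagonal in some orthonormal
basis $(f_i)$. The vectors $p_i=P^{1/2}f_i$ then satisfy $P=\sum P_{p_i}$ and
$Q_0[p_i]=0$.

Thus the vectors $s$ in Lemma~\ref{lem:dual} are the nonzero nonnegative
combinations of the vectors $(L_j(u))_j$. By the triangle inequality,
\eqref{eq:dual} holds for all of them exactly when $1+\eps^2>2\eps\Lambda$.
\qed
\end{proof}

To prove Theorem~\ref{thm:full}, consider first the $B$ points $\pm e_i$ and
$(e_i+e_j)/\sqrt2$ $(i<j)$. They form an interpolation set, with basis
\[
\frac{u_i^2\pm u_i}2-\Bigl(\frac12\pm\frac1{\sqrt2}\Bigr)\sum_{j\ne i}u_iu_j
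\qquad\text{and}\qquad 2u_iu_j\quad(i<j).
\]
On the sphere, $\sum_{i\ne j}|u_iu_j|\le d-1$ and $\sum|u_i|\le\sqrt d$. So
$\Lambda\le(1+\sqrt2)(d-1)+\sqrt d\le3d$, and Lemma~\ref{lem:leb} gives
$\eps_d\ge1/(6d)$.

For the other inequality we use a classical averaging argument~\cite{Rud}.
For any interpolation set, $f\mapsto\sum f(x_j)L_j$ is a projection of norm
$\Lambda$ on $C(\Sset^{d-1})$. The average of its conjugates under $O(d)$ is
an equivariant projection with the same range. The spaces of spherical
harmonics are pairwise inequivalent irreducible representations, so this
average is the orthogonal projection. Its kernel is
$dt+\frac d2((d+2)t^2-1)$, where $t=\langle u,u'\rangle$. Dropping the odd
part does not increase the $L^1$ norm. Hence, for $u$ uniform on the sphere,
\[
2\Lambda\ge d\;\E\,|(d+2)u_1^2-1|=\bigl(\sqrt{8/(\pi e)}+o(1)\bigr)\,d,
\]
because $\E|g^2-1|=\sqrt{8/(\pi e)}$ for a standard normal $g$. If the set is
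$\eps$-shattered, then $1/\eps>2\Lambda-1$ by Lemma~\ref{lem:leb}, and
Theorem~\ref{thm:full} follows. \qed

\section{VC dimension of GMMs with a margin}\label{sec:gmm}

We use Corollary~\ref{cor:compress} to describe each component of a mixture by
a few points. Put
\[
\delta=\frac{\eps}{3N},\qquad\kappa=\frac\delta3,\qquad
k=\Bigl\lceil\frac{9(d+1)}{\eps^2}\Bigr\rceil .
\]
Choose $\Gamma\subset[\kappa,1]$ containing $\kappa$ and $1$, with ratios of
consecutive elements at most $1+\eps/3$ and with
$|\Gamma|=O(\eps^{-1}\log(2N/\eps))$. Let $[t]$ denote the point of
$[\kappa,1]$ nearest to $t$.

\begin{lemma}\label{lem:cover}
For every $X\subset\Rset^d$ of size $n\ge k$, there is a family of at most
$(2en|\Gamma|/k)^k$ maps $R:X\to\Gamma$ such that, for each gauge $\rho$, one
of them satisfies $[\rho/(1+\eps)]\le R\le[\rho/(1-\eps)]$ on $X$.
\end{lemma}

\begin{proof}
Attach the vector $\hat x/r$ to each pair $(x,r)\in X\times\Gamma$. Label the
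pair $1$ if $\rho(x)<(1-\eps/3)r$, and $-1$ if $\rho(x)>(1+\eps/3)r$. These
labels are $(\eps/3)$-realizable. Apply Corollary~\ref{cor:compress} with
$\eps/3$ to the labelled pairs, and extend $\sigma$ by zero to the others.
There are at most $\sum_{i\le k}\binom{2n|\Gamma|}{i}\le(2en|\Gamma|/k)^k$
possible $\sigma$.

From $\sigma$ alone, assign a sign to every pair: its entry in $\sigma$ if
that is nonzero, and otherwise the sign given by the rule of
Corollary~\ref{cor:compress}. These signs extend the labels. Let $R(x)$ be the
least $r$ for which $(x,r)$ has sign $1$, and let $R(x)=1$ if there is none.

If $R(x)<1$, then $(x,R(x))$ is not labelled $-1$, so
$\rho(x)\le(1+\eps)R(x)$. If $R(x)>\kappa$ and $r$ is the preceding element of
$\Gamma$, then $(x,r)$ is not labelled $1$, so
$\rho(x)\ge(1-\eps/3)r\ge(1-\eps)R(x)$. Both inequalities follow. \qed
\end{proof}

We now prove Theorem~\ref{thm:gmm}. The lower bound is the translation
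argument of \cite{AI}. Let $X$ be $\eps$-shattered, with gauges $\rho_Y$ for
$Y\subseteq X$. For large $u$, the function $F_Y=\exp(u(1-\rho_Y^2))$ has
$F_Y^{[1-\eps]}>1$ on $Y$ and $F_Y^{[1+\eps]}<1/2$ on $X\setminus Y$. Take $N$
disjoint translates of $X$, so far apart that every $F_Y^{[1+\eps]}$, moved to
one of them, is below $1/(2N)$ on the others. Sums of the translated $F_Y$
then $\eps$-cut every subset of the union.

For the upper bound, put $\phi_u(t)=\min\{2,\delta e^{u(1-t^2)}\}$ for $u>0$
and $t\ge0$. This function is nonincreasing in $t$, and
\begin{align}
|\phi_u(t)-\phi_u([t])|\le\delta.\label{eq:clip}
\end{align}
Indeed, for $t>1$ both values lie in $[0,\delta]$. For $t<\kappa$ we may
assume $\phi_u(\kappa)<2$. Then $u<4/\delta$, and the difference is at most
$2u\kappa^2<\delta$.

Let $\psi_u$ be the restriction of $\phi_u$ to $\Gamma$, rounded down to a
multiple of $\delta$. Each value of $\psi_u$ is nondecreasing in $u$, so there
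are at most $1+2|\Gamma|/\delta$ distinct functions $\psi_u$.

Suppose that mixtures $\eps$-cut every subset of $X$, where $n=|X|$. We may
assume $n\ge Nk$. Let $F=\sum w_i\exp(-\rho_i^2)$ $\eps$-cut $Y$. If
$w_i\le\delta$, put $f_i=0$. Otherwise put $u_i=\log(w_i/\delta)$, take $R_i$
from Lemma~\ref{lem:cover} for the gauge $\rho_i/\sqrt{u_i}$, and put
$f_i=\psi_{u_i}\circ R_i$. In both cases, using \eqref{eq:clip}, we have on $X$
\[
\min\bigl\{2,\,w_ie^{-\rho_i^2/(1-\eps)^2}\bigr\}-2\delta
\le f_i\le w_ie^{-\rho_i^2/(1+\eps)^2}+\delta .
\]
On $Y$ the minima sum to more than $1+\eps$, since both $2$ and $1/(1-\eps)$
exceed $1+\eps$. Therefore $\sum f_i>1+\eps/3$ on $Y$, while
$\sum f_i<1+\eps/3$ on $X\setminus Y$. So $(f_1,\ldots,f_N)$ determines $Y$,
and
\[
2^n\le\Bigl(2+\frac{2|\Gamma|}\delta\Bigr)^N
\Bigl(\frac{2en|\Gamma|}k\Bigr)^{Nk}.
\]
For $\nu=n/(Nk)$ this gives $\nu\le\log_2\nu+O(\log(2N/\eps))$. Hence
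$\nu=O(\log(2N/\eps))$, as required. \qed

\section{Conclusion}

Any fixed relative margin reduces the \textsc{vc} dimension of ellipsoids from
quadratic to linear in $d$, with leading coefficient exactly $1/\eps^2$.
Random points on a sphere are asymptotically extremal. Two scales appear as
the margin shrinks: a positive fraction of $B$ is reached at margins of order
$1/\sqrt d$, but $B$ itself only at margins of order $1/d$. We have not
determined the leading constant when $\eps\sqrt d$ tends to a finite positive
limit, the best constant in Theorem~\ref{thm:full}, or whether the logarithm
in Theorem~\ref{thm:gmm} is needed.

\begin{thebibliography}{99}
\bibitem{AI} Y.~Akama, K.~Irie, VC dimension of ellipsoids, arXiv:1109.4347.
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, S.~Moran, A theory of PAC
learnability of partial concept classes, FOCS 2021.
\bibitem{BSS} J.~Batson, D.~A.~Spielman, N.~Srivastava, Twice-Ramanujan
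sparsifiers, SIAM J. Comput. 41 (2012).
\bibitem{BCLP} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, Exact
recovery of mangled clusters with same-cluster queries, NeurIPS 2020,
arXiv:2006.04675.
\bibitem{CHY} H.-C.~Cheng, M.-H.~Hsieh, P.-C.~Yeh, The learnability of unknown
quantum measurements, arXiv:1501.00559.
\bibitem{CPTX} S.~de la Cerda, A.~Potechin, M.~Tulsiani, J.~Xu, Sharp phase
transition for ellipsoid fitting, arXiv:2608.12415.
\bibitem{FKW} D.~Feldman, Z.~Kfir, X.~Wu, Coresets for Gaussian mixture models
of any shape, arXiv:1906.04895.
\bibitem{FW} S.~Floyd, M.~Warmuth, Sample compression, learnability, and the
Vapnik--Chervonenkis dimension, Mach. Learn. 21 (1995).
\bibitem{KM} M.~Karpinski, A.~Macintyre, Polynomial bounds for VC dimension of
sigmoidal and general Pfaffian neural networks, J. Comput. System Sci. 54
(1997).
\bibitem{KW} J.~Kiefer, J.~Wolfowitz, The equivalence of two extremum
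problems, Canad. J. Math. 12 (1960).
\bibitem{KS} F.~Koehler, Y.~Sohn, Universality and sharp thresholds for
ellipsoid fitting, arXiv:2608.27372.
\bibitem{Led} M.~Ledoux, The Concentration of Measure Phenomenon, Amer. Math.
Soc., 2001.
\bibitem{MW} T.~Misiakiewicz, G.~G.~Wen, The sharp SAT/UNSAT phase transition
in random ellipsoid fitting, arXiv:2608.10184.
\bibitem{Rud} W.~Rudin, Projections on invariant subspaces, Proc. Amer. Math.
Soc. 13 (1962).
\bibitem{SB} J.~W.~Silverstein, Z.~D.~Bai, On the empirical distribution of
eigenvalues of a class of large dimensional random matrices, J. Multivariate
Anal. 54 (1995).
\bibitem{SZ} J.~F.~Sturm, S.~Zhang, On cones of nonnegative quadratic
functions, Math. Oper. Res. 28 (2003).
\bibitem{Vap} V.~N.~Vapnik, Statistical Learning Theory, Wiley, 1998.
\bibitem{XX} J.~Xie, Z.~Xu, Subset selection for matrices with fixed blocks,
arXiv:1903.06350.
\end{thebibliography}

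\end{document}
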